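\documentclass[10pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,lmodern}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\LARGE Approximate low rank in crossing matricizations -- a stable
decomposition and near-tight sampling rates for tensors of fixed order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor can be close to low rank in several matricizations at once. If the
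index bipartitions fit into a tree, then tree tensor formats turn this
property into parameter counts and recovery guarantees. Kliesch, Szarek and
Jung proposed to regularize with bipartitions that cross. They proved a lower
bound on the number of measurements, and left open which decomposition and
which restricted isometry property belong to such families.

We treat arbitrary families for real tensors of fixed order. The truncation
estimate known for trees fails, with every constant, already for two crossing
bipartitions. Nevertheless, every tensor can be approximated by a short sum of
tensor networks, with an error controlled by the singular value tails of the
individual matricizations. The error factor, and the ratio of the parameter
count to the smallest possible one, are polylogarithmic in the target ranks
and independent of the local dimensions. The approximant itself need not have
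these ranks.

As a consequence we determine, up to logarithmic factors, the Gaussian width
of every set defined by bounds on such tails. This shows how far the lower
bound can be improved when nuclear norms are replaced by Schatten
quasi-norms. The bound can be evaluated on any coordinate subtensor, which may
gain a power of the dimension. For Gaussian measurements and signals with flat
singular values, the best subtensor gives the sampling rate of the optimally
weighted maximum up to logarithmic factors. These guarantees concern global
minimizers of programs that are in general not convex.
\end{abstract}

%%% ===================================================
\section{Introduction}
%%% ===================================================
Most of what is known about low-rank tensor recovery rests on one fact. If a
tensor is close to low rank in each matricization of a tree, then it is close
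to a tree tensor network with few parameters. This gives covering numbers, and
covering numbers give bounds on the number of random measurements.

Some of the most natural families of matricizations do not come from a tree. A
$4$-way tensor has three square matricizations, and a tree contains at most
one of them. Truncating the singular values of one can destroy the low rank of
the others. In this work we develop a substitute for truncation that works for
every family, and we use it to find the limit of the lower bounds for combined
regularizers.

\subsection{Problem statement}
Let $V=\RR^{n_1\times\dots\times n_L}$ and $d=\dim V$. A nonempty proper
subset $b\subset[L]$ defines a \emph{bipartition} of the modes and a
\emph{matricization} $X_{(b)}$ of $X\in V$, with rows indexed by the modes in
$b$. We write $\norm{X}_p^b$ for the Schatten $p$-(quasi-)norm of $X_{(b)}$.
We fix a nonempty family $\B=(b_1,\dots,b_k)$ of distinct bipartitions and set
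$\rank_\B(X)\coloneqq(\rank X_{(b)})_{b\in\B}$. Two bipartitions $b,b'$
\emph{cross} if each of $b,b^c$ meets each of $b',b'^c$.

For integer target ranks $r=(r_b)_{b\in\B}$ with $r_b\ge1$, the \emph{tails}
of $X$ are
\begin{equation}\label{eq:tails}
  \tau_b(X,j)\coloneqq\min_{\rank M\le j}\norm{X_{(b)}-M}_2
  \qquad\text{and}\qquad
  \tau(X)\coloneqq\Bigl(\sum_{b\in\B}\tau_b(X,r_b)^2\Bigr)^{1/2} .
\end{equation}
A different low-rank approximation is allowed for each $b$. Our first question
is how many parameters are needed to describe $X$ up to an error comparable to
$\tau(X)$.

The second question concerns recovery. Let $\A:V\to\RR^m$ have independent
standard Gaussian entries, and let $X_0\neq0$ be the signal. For exponents
$p_b\in(0,1]$ we consider the optimally weighted maximum
\begin{equation}\label{eq:program}
  \min_X\ \max_{b\in\B}\frac{\norm{X}_{p_b}^b}{\norm{X_0}_{p_b}^b}
  \qquad\text{subject to }\A(X)=\A(X_0) .
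\end{equation}
For $p_b=1$ this is the convex program of Kliesch, Szarek and Jung
\cite{KSJ}. We ask how large $m$ must be for $X_0$ to be the unique minimizer.
The two questions are linked: even if $X_0$ has exactly low rank, its
competitors in \eqref{eq:program} are only approximately of low rank.

\subsection{Related work}
Oymak et al.~\cite{Oymak} and Mu et al.~\cite{Mu} proved lower bounds for
combinations of norms. The version for the optimally weighted maximum is
\cite[Theorem~5]{KSJ}. For \eqref{eq:program} with $p_b=1$, it says that one
needs about as many measurements as with the best single matricization.
Sections~4.1 and~4.2 of \cite{KSJ} introduce the rank $\rank_\B$ for general
families. They raise the problems of finding a corresponding decomposition and
of proving a restricted isometry property (RIP).

If no two members of $\B$ cross, then
\begin{equation}\label{eq:tree}
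  \min\{\norm{X-Y}_2:\ \rank_\B(Y)\le r\}\le\tau(X) .
\end{equation}
This is the truncation estimate for the higher order singular value
decomposition \cite{DDV}, tensor trains \cite{Ose} and hierarchical formats
\cite{Gra}. Schneider and Uschmajew \cite{SU} derived approximation rates from
it. Rauhut, Schneider and Stojanac \cite{RSS} proved covering bounds and the
RIP for these formats. These are the closest earlier results to ours, and they
are all restricted to trees. Schatten quasi-norm minimization for one matrix
is analyzed in \cite{CK}. Reweighted least squares methods for sums of ranks
and for simultaneous structures are studied in \cite{Kra,KM}.

Our construction uses CUR-type factorizations \cite{GTZ,Ste} and randomized
range finding \cite{HMT}. The latter is usually analyzed through subspace
embeddings or injections \cite{CEMT}. Small embeddings with tensor structure
are known \cite{CEMT,BM,CDF}, but they merge the sketched modes into one
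index, so that a crossing bipartition loses its meaning. Modewise sketches
\cite{INRZ} keep the modes apart. However, an oblivious modewise embedding of
fixed shape for $\rho$-dimensional subspaces needs $\rho$ rows in every large
mode. We can only afford $\rho$ rows in total. We therefore use random shapes
and prove a weaker estimate, for the nuclear norm. Its proof rests on a robust
operator version of the Loomis--Whitney inequality \cite{LW}; see \cite{BSW}
for entropic operator versions. The estimate is then exploited by an iteration
modeled on the golfing scheme of Gross \cite{Gross}.

\subsection{Contributions and outline}
Throughout, the order $L$ is fixed, and $C,c>0$ denote constants that depend
only on $L$ and may change from line to line. A \emph{format} is an integer
vector $q$ with $1\le q_i\le n_i$. We put
\[
  |q|\coloneqq\prod_{i\in[L]}q_i,\qquad
  q_b\coloneqq\prod_{i\in b}q_i,\qquad
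  \rho_b(q)\coloneqq\min\{q_b,q_{b^c}\} .
\]
With $a_b\coloneqq2/p_b-1\ge1$, our results are expressed by
\begin{align}
  D(r)&\coloneqq\max\{|q|:\ \rho_b(q)\le r_b\text{ for all }b\in\B\},
  \label{eq:D}\\
  \kappa_p(r)&\coloneqq\max_q\ |q|\,
  \min\Bigl\{1,\ \min_{b\in\B}\bigl(r_b/\rho_b(q)\bigr)^{a_b}\Bigr\} .
  \label{eq:kappa}
\end{align}
In \eqref{eq:kappa} we also allow real $r_b\ge1$.

In Section~\ref{sec:lower} we observe that the known lower bound can be
evaluated on subspaces and does not need convexity. It follows that
\eqref{eq:program} needs $m\gtrsim\kappa_p(r^\eff)$, where $r^\eff$ collects
the effective ranks of $X_0$.

Section~\ref{sec:decomposition} contains the main construction. We first show
that \eqref{eq:tree} fails for crossing families, even with an arbitrary
constant on the right. We then approximate every $X$ within $\Gamma\tau(X)$ by
a sum of at most $\Gamma$ tensor networks, where
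$\Gamma=C\log^C(\e\max_br_b)$ (Theorem~\ref{thm:decomposition}). Each network
has a bounded number of cores with at most $D(r)$ entries each, and $D(r)$
parameters are necessary. The approximant need not have small $\B$-rank.

In Section~\ref{sec:tight} we derive covering numbers, Gaussian widths and an
RIP for arbitrary tail profiles (Theorem~\ref{thm:width}). We conclude that
$C\log^C(\e d)\,\kappa_p(r)$ measurements suffice for the global minimizer of
\eqref{eq:program} to recover all signals of $\B$-rank at most $r$
(Theorem~\ref{thm:recovery}). For signals with flat singular values, the lower
bound can therefore be improved by logarithmic factors at most. We evaluate
the rates for the square matricizations studied in \cite{KSJ} and for a higher
order analogue.

%%% ===================================================
\section{Lower bounds from subtensors}\label{sec:lower}
%%% ===================================================
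\subsection{Setting and preliminaries}
Singular values are denoted by $\sigma_1\ge\sigma_2\ge\dots$. The norms
$\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ are the nuclear,
Frobenius and spectral norms. We also write $\norm{\cdot}_2$ for the Euclidean
norm of vectors and tensors. For $K\subset V$, let $\mathcal N(K,\epsilon)$ be
the least number of Euclidean balls of radius $\epsilon$ that cover $K$. The
Gaussian width is $w(K)\coloneqq\EE\sup_{X\in K}\langle G,X\rangle$, with $G$
standard Gaussian. We use the following known facts.

\begin{itemize}
\item[(F1)] For $m\le D$, the smallest singular value of a standard Gaussian
  $m\times D$ matrix is at least $\sqrt D-\sqrt m-u$ with probability at least
  $1-\e^{-u^2/2}$. A standard Gaussian vector in $\RR^m$ has norm at most
  $\sqrt m+u$ with at least the same probability \cite[Theorem~II.13]{DS}.
\item[(F2)] If $K$ lies in the unit ball, then
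  $w(K)\le C\int_0^1\sqrt{\log\mathcal N(K,u)}\,\mathrm du$ (Dudley's
  inequality, see \cite{Ver}). Moreover, with probability at least
  $1-2\e^{-u^2}$, all $X\in K$ satisfy
  $\bigl|\norm{\A(X)}_2-\sqrt m\norm{X}_2\bigr|\le C(w(K)+u)$ \cite{LMPV}.
\item[(F3)] A list of $s\ge1$ real polynomials of degree at most $\nu\ge1$ in
  $P\ge2$ variables takes at most $(50\nu s)^P$ sign patterns in
  $\{-,0,+\}^s$. For $s\ge P$ see \cite[Theorem~6.2.1]{Mat}; for $s<P$ this is
  trivial.
\item[(F4)] For $0<p\le1$, matrices satisfy
  $\norm{A+B}_p^p\le\norm{A}_p^p+\norm{B}_p^p$ \cite{McC}.
\end{itemize}
With $a=2/p-1$ we also have
\begin{equation}\label{eq:elementary}
  \norm{A}_p\le(\rank A)^{a/2}\norm{A}_2
  \qquad\text{and}\qquad
  \sum_{l>j}\sigma_l(A)^2\le(j+1)^{-a}\norm{A}_p^2 .
\end{equation}
The first bound is H\"older's inequality. The second follows from
$\sum_{l>j}\sigma_l^2\le\sigma_{j+1}^{2-p}\norm{A}_p^p$ and
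$(j+1)\sigma_{j+1}^p\le\norm{A}_p^p$.

Finally, uniformly in the exponents,
\begin{equation}\label{eq:doubling}
  \kappa_p(\lambda r)\le(2\lambda)^L\kappa_p(r)\qquad\text{for }\lambda\ge1 .
\end{equation}
To see this, replace a format $q$ by
$q_i'=\max\{1,\lfloor q_i/\lambda\rfloor\}$. Then
$|q'|\ge(2\lambda)^{-L}|q|$ and
$\rho_b(q')\le\max\{1,\rho_b(q)/\lambda\}$.

\subsection{The lower bound}
The bounds of \cite{Oymak,Mu,KSJ} compare the regularizers with the Euclidean
norm on the whole space. The same comparison can be made on any subspace,
which need not contain the signal.

\begin{proposition}[Lower bound on a subspace]\label{prop:lower}
Let $E\subset V$ be a subspace, and let $f_1,\dots,f_k:V\to[0,\infty)$ satisfy
$f_i(X)\le\beta_i\norm{X}_2$ on $E$, with $\beta_i>0$. Let $X_0\ne0$ have
$f_i(X_0)>0$ for all $i$, and set
\[
  \theta\coloneqq\min\Bigl\{1,\ \min_i
  \frac{f_i(X_0)^2}{\beta_i^2\norm{X_0}_2^2}\Bigr\},
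  \qquad\kappa\coloneqq\theta\dim E .
\]
If $m\le\kappa/64$, then with probability at least $1-2\e^{-\kappa/32}$ there
is an $X\in E$ with $\A(X)=\A(X_0)$ and $f_i(X)\le\frac35f_i(X_0)$ for all
$i$.
\end{proposition}

\begin{proof}
Apply (F1) with $u=\sqrt\kappa/4$. With the stated probability,
$\norm{\A(X_0)}_2\le\frac38\sqrt\kappa\,\norm{X_0}_2$, and $\A|_E$ is onto
with smallest singular value at least $\frac58\sqrt{\dim E}$. The solution
$X\in E$ of least Euclidean norm then has
$\norm{X}_2\le\frac35\sqrt\theta\,\norm{X_0}_2$.
\end{proof}

The \emph{effective ranks} of the signal are
$r_b^\eff\coloneqq(\norm{X_0}_{p_b}^b/\norm{X_0}_2)^{2/a_b}$. By
\eqref{eq:elementary} and $\norm{A}_2^2\le\norm{A}_\infty^{2-p}\norm{A}_p^p$,
\begin{equation}\label{eq:effective}
  1\le\frac{\norm{X_0}_2^2}{\norm{(X_0)_{(b)}}_\infty^2}
  \le r_b^\eff\le\rank\,(X_0)_{(b)} .
\end{equation}
In particular, $r^\eff=\rank_\B(X_0)$ if the singular values are \emph{flat},
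i.e., if in each matricization of $\B$ the nonzero ones coincide. Examples are
tensor products and the diagonal tensors $\sum_{i\le r}e_i^{\otimes L}$.

\begin{corollary}[Lower bound, tensors]\label{cor:lower}
Let $X_0\ne0$ and $\kappa=\kappa_p(r^\eff)$. If $m\le\kappa/64$, then with
probability at least $1-2\e^{-\kappa/32}$ the signal $X_0$ is not a minimizer
of \eqref{eq:program}. On the same event it is not a minimizer for any other
weighted maximum or sum of these quasi-norms with nonnegative weights, not all
zero.
\end{corollary}

\begin{proof}
Let $E_q\subset V$ consist of the tensors supported on
$[q_1]\times\dots\times[q_L]$. It has dimension $|q|$, and by
\eqref{eq:elementary} we may take $\beta_b=\rho_b(q)^{a_b/2}$ on it. Apply
Proposition~\ref{prop:lower} to a maximizing format in \eqref{eq:kappa}.
\end{proof}

If all $p_b=1$, then $|q|\,r_b/\rho_b(q)=r_b\max\{q_b,q_{b^c}\}$ increases
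with $q$. The full format is then optimal, and we get back the bound of
\cite{KSJ} up to a constant. For $p_b<1$ a proper subtensor can be better by a
power of the dimension (Section~\ref{sec:examples}).

%%% ===================================================
\section{A decomposition for crossing bipartitions}\label{sec:decomposition}
%%% ===================================================
To show that subtensors are the only obstruction to recovery, we must describe
all tensors with small tails.

\subsection{Truncation fails}
We write $e_{ijkl}=e_i\otimes e_j\otimes e_k\otimes e_l$.

\begin{proposition}[No quasi-optimal truncation]\label{prop:truncation}
Let $\B=(\{1,2\},\{1,3\})$, $r=(2,2)$ and $0<t\le1$. The tensor
\[
  X=e_{1111}+e_{2221}+t\,(e_{3121}+e_{1112})\in\RR^{3\times2\times2\times2}
\]
has $\tau(X)\le t^2$, but $\norm{X-Y}_2\ge t/2$ whenever $\rank_\B(Y)\le r$.
\end{proposition}

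\begin{proof}
The $\{1,2\}$-matricization of $X$ and the $\{1,3\}$-matricization of
$X+t^2e_{3122}$ have rank $2$. Hence $\tau(X)\le t^2$.

Suppose that $\rank_\B(Y)\le r$ and $\norm{X-Y}_2<t/2$. Let $Y_{il}$ be the
$2\times2$ slice of $Y$ with first index $i$ and last index $l$. The three
slices $X_{i1}$ are orthogonal, with norms $1,1,t$. Hence the $Y_{i1}$ span a
three-dimensional space $\mathcal M$ of $2\times2$ matrices. Such a space has
no common left or right null vector, and it contains an invertible matrix
$M_0$.

In both matricizations of $Y$, the two columns with $l=1$ are therefore
independent, and so they span all columns. This gives matrices $A,B$ with
$Y_{i2}=AY_{i1}=Y_{i1}B$ for all $i$. Thus $A$ commutes with the
three-dimensional space $\mathcal MM_0^{-1}$, which forces $A$ to be scalar.
So $Y_{(\{4\})}$ has rank one. But $X_{(\{4\})}$ contains the submatrix
$\bigl(\begin{smallmatrix}1&1\\t&0\end{smallmatrix}\bigr)$, whose second
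singular value is at least $t/\sqrt3$. This is a contradiction.
\end{proof}

We will therefore not ask the approximant to satisfy the rank constraints, but
only to have few parameters.

\subsection{Sketches that keep the modes apart}
In this subsection we work on $\RR^{q_1}\otimes\dots\otimes\RR^{q_h}$ with
$h\le L$. We write $\Tr_i$ for the partial trace over mode $i$, and $\1_i$ for
the identity on that mode.

Consider a subset of a grid in which most points lie on a heavily occupied
line in each of several coordinate directions. Such a set must be large. We
need this statement for subspaces.

\begin{lemma}[Robust Loomis--Whitney inequality]\label{lem:LW}
Let $P$ be an orthogonal projection of rank $j\ge1$, let
$\emptyset\ne I\subset[h]$, and put $\eta=1/(5h)$. For $i\in I$ let
$\alpha_i>0$, and let $\Pi_i$ be the spectral projection of
$\1_i\otimes\Tr_iP$ for $[0,\alpha_i]$. If $\Tr(\Pi_iP)\le\eta j$ for all
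$i\in I$, then $j\ge\prod_{i\in I}(\eta\alpha_i)$.
\end{lemma}

\begin{proof}
We may assume $I=[g]$. With $\Pi_i^\perp=\1-\Pi_i$ we have
\[
  P\preceq2\,\Pi_iP\Pi_i+2\,\Pi_i^\perp P\Pi_i^\perp
  \preceq2\,\Pi_iP\Pi_i+\frac2{\alpha_i}\,\1_i\otimes\Tr_iP .
\]
Let $P_i$ be the partial trace of $P$ over the modes $1,\dots,i$, with
$P_0=P$. Each $P_i$ has trace $j$. Tracing out the modes $1,\dots,i-1$ above
gives
\begin{equation}\label{eq:chain}
  P_{i-1}\preceq Z_i+\frac2{\alpha_i}\,\1_i\otimes P_i
  \qquad\text{with }Z_i\succeq0,\quad\Tr Z_i\le2\eta j .
\end{equation}
Set $\theta_0=1$ and $\theta_i=\eta\alpha_i\theta_{i-1}$. Let $\mu_i$ be the
sum of the eigenvalues of $P_i$ that are smaller than $\theta_i$. Then
$\mu_0=0$.

Fix $i\in[g]$. Let $A$ be the spectral projection of $P_{i-1}$ for
$[\theta_{i-1},\infty)$, and let $B$ be that of $\1_i\otimes P_i$ for
$[0,\theta_i)$. Let $F\preceq B$ be the projection onto the range of $BA$, so
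that $\rank F\le\rank A\le j/\theta_{i-1}$. A vector $v$ in the range of $B-F$
satisfies $Av=ABv=0$. Hence $B-F\preceq\1-A$, and \eqref{eq:chain} gives
\[
  \mu_i=\Tr(P_{i-1}B)\le\mu_{i-1}+\Tr(P_{i-1}F)
  \le\mu_{i-1}+2\eta j+\frac{2\theta_i}{\alpha_i}\frac{j}{\theta_{i-1}}
  =\mu_{i-1}+4\eta j .
\]
So $\mu_g\le\frac45j<\Tr P_g$. Therefore $P_g$ has an eigenvalue of size at
least $\theta_g$, and $j\ge\theta_g$.
\end{proof}

A \emph{sign sketch of mode $i$ to size $s$} acts on mode $i$ by an
$s\times q_i$ matrix with independent uniform entries $\pm s^{-1/2}$, and by
the identity on the other modes. Such a map $S$ is \emph{isotropic}, i.e.,
$\EE S^TS=\1$. We measure what it preserves by the weak nuclear norm
$\norm{U}_{1,\infty}\coloneqq\max_jj\,\sigma_j(U)$.

\begin{lemma}[One mode can be compressed]\label{lem:onestep}
Let $U$ be a matrix of rank at most $\rho$ with columns in
$\RR^{q_1}\otimes\dots\otimes\RR^{q_h}$. Let $\emptyset\ne I\subset[h]$, and
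let $s_i\ge1$ be integers with $\prod_{i\in I}s_i\ge4^{-h}\rho$. If $S_i$ is a
sign sketch of mode $i$ to size $s_i$, then
\[
  \max_{i\in I}\ \EE\norm{S_iU}_{1,\infty}\ge c\,\norm{U}_{1,\infty} .
\]
\end{lemma}

\begin{proof}
Assume $U\neq0$. Choose $j\le\rho$ with $\norm{U}_{1,\infty}=j\sigma_j(U)$,
and let $P$ project onto the first $j$ left singular vectors. We use
Lemma~\ref{lem:LW} with $\alpha_i=5^hs_i/\eta$. Since
$\prod_{i\in I}(\eta\alpha_i)>\rho\ge j$, some $i\in I$ has
$\Tr(\Pi_iP)>\eta j$. Put $A=S_i\Pi_iP$. The projection $\Pi_i$ acts only on
the modes other than $i$, and $UU^T\succeq\sigma_j(U)^2P$. Hence
\begin{equation}\label{eq:compare}
  \norm{S_iU}_{1,\infty}\ge\sigma_j(U)\norm{S_iP}_{1,\infty}
  \ge\sigma_j(U)\norm{A}_{1,\infty} .
\end{equation}

Let $M=\Pi_iP\Pi_i$. Then $\EE\norm{A}_2^2=\Tr M>\eta j$, while
$\norm{M}_2^2\le j$ and $\norm{\Tr_iM}_2^2\le\alpha_ij$. Write
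$S_i^TS_i=\1+\Delta$, where $\Delta$ acts on mode $i$. The matrix $\Delta$ is
symmetric with zero diagonal. Its entries above the diagonal are centered and
uncorrelated, with variance $1/s_i$. In terms of the blocks $M_{uv}$ of $M$
with respect to mode $i$,
\begin{align*}
  \EE\norm{A}_4^4=\EE\Tr\bigl[(M(\1+\Delta))^2\bigr]
  &=\norm{M}_2^2+\frac1{s_i}\sum_{u\ne v}
    \bigl(\Tr(M_{uv}M_{uv})+\Tr(M_{uu}M_{vv})\bigr)\\
  &\le2\norm{M}_2^2+\frac1{s_i}\norm{\Tr_iM}_2^2\le\beta j ,
\end{align*}
where $\beta=2+5^h/\eta$. For $\theta>0$ we split the singular values of $A$
at $\theta$ and obtain
\[
  \norm{A}_2^2\le\theta^{-2}\norm{A}_4^4
  +\int_0^\infty\min\{\theta,\norm{A}_{1,\infty}/x\}^2\,\mathrm dx
  =\theta^{-2}\norm{A}_4^4+2\theta\norm{A}_{1,\infty} .
\]
Taking expectations with $\theta^2=2\beta/\eta$ yields
$\EE\norm{A}_{1,\infty}\ge\eta j/(4\theta)$. Now use \eqref{eq:compare}.
\end{proof}

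The loss in Lemma~\ref{lem:onestep} does not depend on the compression ratio.
This lets us take steps so large that about $\log\log\rho$ of them suffice.

\begin{proposition}[Kronecker sketches with $\rho$ rows]\label{prop:sketch}
For every integer $\rho\ge1$ there is a random matrix
$S=S^{(1)}\otimes\dots\otimes S^{(h)}$, taking finitely many values, with the
following properties. The factor $S^{(i)}$ has $q_i$ columns and a random
number of rows, at most $q_i$. The matrix $S$ has at most $\rho$ rows, and
$\EE S^TS=\1$. Every $U$ of rank at most $\rho$ satisfies
\begin{equation}\label{eq:nuclear}
  \norm{U}_1\le\Lambda\,\EE\norm{SU}_1,
  \qquad\text{where }\Lambda=C\log^C(\e\rho)\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
We compose sign sketches, each with fresh signs, and denote the current
dimensions by $q'$. First we sketch every mode with $q_i'>\rho$ to size
$\rho$. Lemma~\ref{lem:onestep} applies to each of these steps with $I=\{i\}$.

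Then, as long as $|q'|>\rho$, we put
\[
  T=\max\{2,(|q'|/\rho)^{1/h}\},\qquad I=\{i:\ q_i'\ge T\},\qquad
  s_i=\lfloor q_i'/T\rfloor ,
\]
choose $i\in I$ uniformly at random, and sketch mode $i$ to size $s_i$. The
set $I$ contains the largest mode. Since $s_i\ge q_i'/(2T)$ on $I$ and
$q_i'<T$ outside of $I$,
\[
  \prod_{i\in I}s_i\ge|q'|/(2T)^h\ge4^{-h}\rho .
\]
So Lemma~\ref{lem:onestep} applies again. Conditionally on the past, each step
retains in expectation at least a fraction $c/h\le1$ of the weak nuclear norm.

Consider $x=\log_2(|q'|/\rho)$. After the first phase, $x\le h\log_2\rho$.
Each later step decreases $x$ by at least $\max\{1,x/h\}$, and the procedure
stops when $x\le0$. The total number of steps is thus at most
$t=2h+\lceil h\ln\log_2(2\rho)\rceil$. The composition $S$ is a Kronecker
product of the required shape. It is isotropic by successive conditioning, and
\[
  \EE\norm{SU}_1\ge\EE\norm{SU}_{1,\infty}\ge(c/h)^t\norm{U}_{1,\infty}
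  \ge\frac{(c/h)^t}{1+\ln\rho}\,\norm{U}_1 . \qedhere
\]
\end{proof}

\subsection{From sketches to column spaces}
The estimate \eqref{eq:nuclear} gives no lower bound on the smallest singular
value of a stack of sketches. It still suffices for finding a column space
from perturbed sketches, provided that each perturbation depends only on its
own sketch.

\begin{lemma}[Range finding with errors]\label{lem:range}
Let $S$ and $\Lambda$ be as in Proposition~\ref{prop:sketch}, with
$\rho\le q_1\cdots q_h$. Let $X$ be a matrix with $q_1\cdots q_h$ columns,
within Frobenius distance $\epsilon_0$ of rank $\rho$. For every value of $S$
let a matrix $Y(S)$ be given, such that
$\EE\norm{Y(S)-XS^T}_2^2\le\epsilon_1^2$. Put
$N=\lceil\Lambda^2\ln(16\rho)\rceil$. Then there are values $S_1,\dots,S_N$ of
$S$ such that $Y=[\,Y(S_1)\ \cdots\ Y(S_N)\,]$ satisfies
\[
  \norm{X-YY^+X}_2\le9\Lambda(\epsilon_0+\epsilon_1) ,
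\]
where $Y^+$ is the pseudoinverse.
\end{lemma}

\begin{proof}
Write $X=AW^T+E$, where $W$ has $\rho$ orthonormal columns and
$\norm{E}_2\le\epsilon_0$. Consider all matrices $\EE[S^TQ(S)]$, where $Q(S)$
has $\rho$ columns and $\norm{Q(S)}_\infty\le1$. They form a compact convex
set with support function $U\mapsto\EE\norm{SU}_1$. By \eqref{eq:nuclear},
this function is at least $\langle U,W\rangle/\Lambda$. By separation, there
is such a $Q$ with $\EE[S^TQ(S)]=W/\Lambda$.

Draw $S_1,\dots,S_N$ independently and put $Q_\ell=Q(S_\ell)$. Then
\[
  Y(S_\ell)Q_\ell=AB_\ell+F_\ell,\qquad
  B_\ell\coloneqq W^TS_\ell^TQ_\ell,\qquad
  F_\ell\coloneqq\bigl(Y(S_\ell)-XS_\ell^T+ES_\ell^T\bigr)Q_\ell .
\]
We have $\EE B_\ell=\1/\Lambda$. Isotropy gives
$\EE B_\ell B_\ell^T\preceq\1$ and $\EE\norm{F_\ell}_2^2\le\epsilon^2$, with
$\epsilon=\epsilon_0+\epsilon_1$. Hence $G_\ell=\1-B_\ell/\Lambda$ satisfies
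$\EE G_\ell G_\ell^T\preceq(1-\Lambda^{-2})\1$. For
$H_\ell=G_{\ell+1}\cdots G_N$, with $H_N=\1$, independence gives
\[
  \EE H_\ell H_\ell^T\preceq(1-\Lambda^{-2})^{N-\ell}\,\1 .
\]
Since $B_\ell H_\ell/\Lambda=H_\ell-H_{\ell-1}$, we obtain
\begin{equation}\label{eq:telescope}
  \frac1\Lambda\sum_{\ell=1}^NY(S_\ell)Q_\ell H_\ell=A(\1-H_0)+F,
  \qquad F\coloneqq\frac1\Lambda\sum_{\ell=1}^NF_\ell H_\ell .
\end{equation}
As $F_\ell$ is independent of $H_\ell$,
\[
  \EE\norm{F}_2\le\frac\epsilon\Lambda\sum_{j\ge0}(1-\Lambda^{-2})^{j/2}
  \le2\Lambda\epsilon,
  \qquad\text{and}\qquad
  \EE\norm{H_0}_2^2\le\rho\,\e^{-N/\Lambda^2}\le\frac1{16} .
\]
By Markov's inequality, $\norm{F}_2\le4\Lambda\epsilon$ and
$\norm{H_0}_\infty\le\frac12$ hold together with probability at least
$\frac14$. Fix such an outcome. By \eqref{eq:telescope}, the columns of
$\bigl(A+F(\1-H_0)^{-1}\bigr)W^T$ lie in the range of $Y$. This matrix is
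within $\epsilon_0+8\Lambda\epsilon$ of $X$.
\end{proof}

\subsection{The decomposition}
We call a format $q$ \emph{admissible} if $\rho_b(q)\le r_b$ for all $b\in\B$.
In such a format the rank constraints hold for every tensor. A \emph{core} is
a tensor of admissible format, so it has at most $D(r)$ entries.

Order the family so that $r_{b_1}\ge\dots\ge r_{b_k}$. A \emph{network of
level $0$} is a core. A \emph{network of level $j$} is either a network of
level $j-1$ or a tensor $X$ with
\begin{equation}\label{eq:network}
  X_{(b)}=Y_{(b)}\,M_{(b)}^T\,Z_{(b)},\qquad b=b_j ,
\end{equation}
where $M$ is a core and $Y,Z$ are networks of level $j-1$. Here $Y$ has the
local dimensions of $X$ on $b$ and those of $M$ on $b^c$, and for $Z$ it is
the other way around. A \emph{$\B$-network} is a network of level $k$. It is a
contraction of at most $\nu\coloneqq2^{k+1}-1$ cores.

\begin{theorem}[Stable decomposition]\label{thm:decomposition}
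Let $\B$ be any nonempty family of bipartitions of $[L]$, and let $r_b\ge1$ be
integers. Put $\Gamma=C\log^C(\e\max_br_b)$, with $C$ depending only on $L$.
For every $X\in V$ there is a sum $\hat X$ of at most $\Gamma$ $\B$-networks
with
\[
  \norm{X-\hat X}_2\le\Gamma\,\tau(X) .
\]
\end{theorem}

The sum has at most $\nu\Gamma D(r)$ parameters. It equals $X$ whenever
$\rank_\B(X)\le r$, and these tensors include a linear space of dimension
$D(r)$. So no finite union of polynomially parametrized sets with fewer than
$D(r)$ parameters can satisfy such an estimate.

\begin{proof}
Call a format $q$ \emph{$j$-admissible} if $\rho_{b_i}(q)\le r_{b_i}$ for all
$i>j$. This property is inherited by smaller formats. Let $\Lambda$ and $N$ be
the quantities of Lemma~\ref{lem:range} for $\rho=\max_br_b$, and define
\[
  \Gamma_0=0,\quad\Gamma_j=18\Lambda(\Gamma_{j-1}+1),\qquad
  N_0=1,\quad N_j=(NN_{j-1})^2 .
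\]
We show by induction that every tensor $X$ of $j$-admissible format is within
$\Gamma_j\tau(X)$ of a sum of at most $N_j$ networks of level $j$. The case
$j=0$ is trivial. The case $j=k$ is the theorem, because $k\le2^L$.

Let $X$ have the $j$-admissible format $q$, and put $b=b_j$. If
$\rho_b(q)\le r_b$, then the induction hypothesis applies directly. Otherwise,
take $S$ from Proposition~\ref{prop:sketch} for the modes in $b^c$ and
$\rho=r_b$. Then $X_{(b)}S^T$ is the $b$-matricization of a tensor $X^S$ of
$(j-1)$-admissible format.

The map $X\mapsto X^S$ acts on each mode separately, so it does not increase
the rank of \emph{any} matricization. For each $b'\in\B$, apply it to a best
approximation of $X$ with $b'$-matricization of rank at most $r_{b'}$. Using
isotropy on the remainder and summing over $b'$, we get
\[
  \EE\,\tau(X^S)^2\le\tau(X)^2 .
\]
For each value of $S$, let $Y(S)$ be the $b$-matricization of an approximant
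of $X^S$ given by the induction hypothesis. Lemma~\ref{lem:range} applies with
$\epsilon_0=\tau(X)$ and $\epsilon_1=\Gamma_{j-1}\tau(X)$. It yields a matrix
$Y$, consisting of at most $N$ column blocks $Y_\ell$, with
\[
  \norm{X_{(b)}-YY^+X_{(b)}}_2\le\tfrac12\Gamma_j\tau(X) .
\]
The same argument for the transpose yields a matrix $Z$, consisting of at most
$N$ row blocks $Z_{\ell'}$, with
$\norm{X_{(b)}-X_{(b)}Z^+Z}_2\le\frac12\Gamma_j\tau(X)$. Define
\[
  \hat X_{(b)}\coloneqq Y\,(Y^+X_{(b)}Z^+)\,Z
  =\sum_{\ell,\ell'}Y_\ell\,M_{\ell\ell'}^T\,Z_{\ell'} ,
\]
where the $M_{\ell\ell'}^T$ are the blocks of $Y^+X_{(b)}Z^+$. Since $YY^+$ is
an orthogonal projection, $\norm{X-\hat X}_2\le\Gamma_j\tau(X)$.

It remains to check that the middle factors are cores. Each $M_{\ell\ell'}$ is
the $b$-matricization of a tensor of a format $q'\le q$ with $q'_b\le r_b$ and
$q'_{b^c}\le r_b$. The constraints with $i>j$ are inherited from $q$. For
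$i\le j$, the ordering of the family gives
\[
  \rho_{b_i}(q')\le\sqrt{|q'|}\le r_b\le r_{b_i} .
\]
So $q'$ is admissible. Expanding each $Y_\ell$ and $Z_{\ell'}$ into its
summands writes $\hat X$ as a sum of at most $N_j$ networks of the form
\eqref{eq:network}.
\end{proof}

%%% ===================================================
\section{Tightness of the lower bound}\label{sec:tight}
%%% ===================================================
\subsection{Covering numbers and RIP}
For each $b\in\B$, let $t_b:\{0,1,2,\dots\}\to[0,1]$ be nonincreasing with
$t_b(0)=1$. We define
\begin{equation}\label{eq:K}
  K\coloneqq\{X\in V:\ \tau_b(X,j)\le t_b(j)\text{ for all }b\in\B,\ j\ge0\},
  \qquad R(q)\coloneqq\min_{b\in\B}t_b(\rho_b(q)-1) .
\end{equation}
The set $K$ lies in the unit ball. It contains the ball of radius $R(q)$ in
the subtensor space $E_q$, because on $E_q$ the tails with $j\ge\rho_b(q)$
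vanish. The next theorem says that these balls account for the size of $K$.

\begin{theorem}[Size of sets with prescribed tails]\label{thm:width}
Let $\Theta=C\log^C(\e d)$, with $C$ depending only on $L$. Put
$\kappa=\max_q|q|R(q)^2$ and $D_\epsilon=\max\{|q|:R(q)>\epsilon\}$.
\begin{itemize}
\item[(i)] For $0<\epsilon<1$ we have
  $\log\mathcal N(K,\epsilon/2)\ge D_\epsilon\log2$ and
  $\log\mathcal N(K,\Theta\epsilon)\le\Theta D_\epsilon\log(2/\epsilon)$.
\item[(ii)] We have $\kappa/2\le w(K)^2\le C\log^C(\e d)\,\kappa$.
\item[(iii)] Let $0<\delta<1$ and $m\ge C\delta^{-2}\log^C(\e d)\,\kappa$.
  With probability at least $1-2\e^{-c\delta^2m}$, every $X\neq0$ with
  $X/\norm{X}_2\in K$ satisfies
  \[
    (1-\delta)\norm{X}_2\le m^{-1/2}\norm{\A(X)}_2\le(1+\delta)\norm{X}_2 .
  \]
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds in (i) and (ii) follow from the inscribed balls. For (i) we
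compare volumes. For (ii) we use that a standard Gaussian vector in $\RR^D$
has expected norm at least $\sqrt{D/2}$.

For the upper bound in (i), let $r_b$ be the least $j$ such that
$t_b(j)\le\epsilon$ or $j=d$. Then $1\le r_b\le d$, every $X\in K$ has
$\tau(X)\le\sqrt k\,\epsilon$, and $D(r)\le D_\epsilon$. By
Theorem~\ref{thm:decomposition}, each $X\in K$ is within
$\Gamma\sqrt k\,\epsilon$ of a sum $\hat X$ of at most $\Gamma$ networks. If
$\Gamma\sqrt k\,\epsilon\ge1$, then one ball suffices. So we may assume
$\norm{\hat X}_2\le2$.

The \emph{shape} of a network records the alternatives used in its recursive
definition and the formats of its cores. There are at most $Cd^\nu$ shapes,
and hence at most $(Cd^\nu)^\Gamma$ lists of shapes for $\hat X$. For a fixed
list, the entries of $\hat X$ are polynomials of degree at most $\nu$ in at
most $\nu\Gamma D_\epsilon$ variables.

Compare each entry with all multiples of $\epsilon/\sqrt d$ in $[-2,2]$. This
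gives at most $5d^{3/2}/\epsilon$ polynomials. Two sums of norm at most $2$
with the same sign pattern are within distance $\epsilon$ of each other. By
(F3),
\[
  \log\mathcal N\bigl(K,(\Gamma\sqrt k+1)\epsilon\bigr)
  \le\Gamma\log(Cd^\nu)+\nu\Gamma D_\epsilon\log(250\nu d^{3/2}/\epsilon) .
\]
As $\Gamma\le C\log^C(\e d)$, this proves (i).

Next, $D_\epsilon\le\kappa/\epsilon^2$ and $\kappa\ge1$. For $1/d\le u<1$,
part (i) with $\epsilon=u/\Theta$ therefore gives
\[
  \log\mathcal N(K,u)\le\Theta^3\kappa\,u^{-2}\log(2\Theta d) .
\]
For $u<1/d$ we use $\log\mathcal N(K,u)\le d\log(3/u)$, which contributes at
most a constant to Dudley's integral. Now (ii) follows from the first part of
(F2). The second part of (F2), with $u=c\delta\sqrt m$, gives (iii).
\end{proof}

\subsection{Recovery}
The following guarantee is uniform in the signal and in the exponents. It also
covers noise and signals that are only approximately of low rank.

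\begin{theorem}[Matching upper bound]\label{thm:recovery}
Let $\B$ be any nonempty family of bipartitions of $[L]$, let $p_b\in(0,1]$,
and let $r_b\ge1$ be integers. Suppose that
\[
  m\ge C\log^C(\e d)\,\kappa_p(r) ,
\]
with $C$ depending only on $L$. With probability at least $1-2\e^{-cm}$, all
$X_0,X\in V$ with $\norm{X}_{p_b}^b\le\norm{X_0}_{p_b}^b$ for all $b\in\B$
satisfy
\begin{equation}\label{eq:error}
  \norm{X-X_0}_2\le\max\Bigl\{\frac2{\sqrt m}\norm{\A(X-X_0)}_2,\
  \max_{b\in\B}r_b^{-a_b/2}\xi_b\Bigr\} .
\end{equation}
Here $\xi_b$ is the $\ell_{p_b}$-quasi-norm of the singular values of
$(X_0)_{(b)}$ beyond the first $r_b$. In particular, every $X_0\ne0$ with
$\rank_\B(X_0)\le r$ is the unique minimizer of \eqref{eq:program}.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:width}(iii) with $\delta=\frac12$ and
\[
  t_b(j)=\min\bigl\{1,(18r_b/(j+1))^{a_b/2}\bigr\} .
\]
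For this profile, $\kappa=\kappa_p(18r)\le36^L\kappa_p(r)$ by
\eqref{eq:doubling}. Let $H=X-X_0$. We may assume
$\norm{H}_2>r_b^{-a_b/2}\xi_b$ for all $b$, since otherwise \eqref{eq:error}
holds. It then suffices to show that $H/\norm{H}_2\in K$.

Fix $b$, identify tensors with their $b$-matricizations, and drop the index
$b$. We use the standard splitting of \cite{RFP}. Write $X_0=X_0'+X_0''$,
where $X_0'$ is the truncated singular value decomposition of rank at most
$r$. Let $P$ and $P'$ project onto the column and row spaces of $X_0'$. Put
$H_2=(\1-P)H(\1-P')$ and $H_1=H-H_2$. Then $\rank H_1\le2r$ and
$\norm{H_1}_2\le\norm{H}_2$. By (F4),
\[
  \norm{X_0'}_p^p+\norm{H_2}_p^p=\norm{X-X_0''-H_1}_p^p
  \le\norm{X_0'}_p^p+2\xi^p+\norm{H_1}_p^p .
\]
Using \eqref{eq:elementary}, the assumption on $\norm{H}_2$, and
$pa/2=1-p/2\in[\frac12,1)$, we find
\[
  \norm{H_2}_p^p\le4\,r^{pa/2}\norm{H}_2^p\le(16r)^{pa/2}\norm{H}_2^p .
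\]
For $j+1>18r$, the second bound in \eqref{eq:elementary} now gives
\[
  \tau_b(H,j)\le\tau_b(H_2,j-2r)
  \le\Bigl(\frac{16r}{j+1-2r}\Bigr)^{a/2}\norm{H}_2\le t_b(j)\norm{H}_2 .
\]
For smaller $j$ we have $t_b(j)=1$, and there is nothing to prove.
\end{proof}

For signals with flat singular values and $r=\rank_\B(X_0)$,
Corollary~\ref{cor:lower} and Theorem~\ref{thm:recovery} differ only by the
factor $C\log^C(\e d)$. By \eqref{eq:doubling} and \eqref{eq:effective}, this
remains true if the nonzero singular values of each matricization agree up to
a fixed factor, on which the constant then also depends.

\subsection{Special families}\label{sec:examples}
We now take $n_i=n$ and a common exponent $p$, with $a=2/p-1$. We begin with
the three families of square matricizations compared numerically in
\cite{KSJ}. The symbol $\asymp$ denotes equality up to absolute constant
factors.

\begin{corollary}[Square matricizations of $4$-way tensors]\label{cor:four}
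Let $L=4$, and let all target ranks equal an integer $r\in[n]$. Then
\[
  \kappa_p(r)\asymp
  \begin{cases}
    rn^2&\text{for }\B=(\{1,2\}),\\
    r^2n+r^an^{3-a}&\text{for }\B_2=(\{1,2\},\{1,3\}),\\
    r^{3/2}n+r^3+r^an^{3-a}&\text{for }\B_3=(\{1,2\},\{1,3\},\{1,4\}).
  \end{cases}
\]
\end{corollary}

\begin{proof}
For a format $q$, put $\rho=\max_b\rho_b(q)$. Its value in \eqref{eq:kappa} is
$|q|\min\{1,(r/\rho)^a\}$. Always $|q|\le\rho n^2$. This gives the first upper
bound. It also bounds the value by $r^an^{3-a}$ when $\rho\ge n$.

From each bipartition choose a pair of modes whose dimensions have product at
most $\rho$. For $\B_2$, the two pairs cover three modes, so $|q|\le n\rho^2$.
For $\B_3$, the three pairs form a triangle or a star, so
$|q|\le\max\{n\rho^{3/2},\rho^3\}$. These bounds increase with $\rho$, which
settles $\rho\le r$. On $r\le\rho\le n$, each monomial times $(r/\rho)^a$ is
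largest at an endpoint.

The lower bounds come from the formats $(n,n,r,1)$ for the single bipartition,
$(n,r,r,1)$ and $(n,n,n,1)$ for $\B_2$, and $(n,s,s,s)$, $(1,r,r,r)$ and
$(n,n,n,1)$ for $\B_3$, where $s=\lfloor\sqrt r\rfloor$.
\end{proof}

At $p=1$ all three rates have order $rn^2$, in agreement with \cite{KSJ}. For
every $p<1$, the second matricization gains a power of $n/r$. The passage to
subtensors matters here. For a tensor product and $p=4/5$, the full format
only gives the lower bound $n$, while $\kappa_p$ has order $n^{3/2}$ for both
$\B_2$ and $\B_3$.

The family $\B_2$ is the case $k=2$ of the following construction, in which
any two bipartitions cross.

\begin{corollary}[Coordinate cuts of a cube]\label{cor:cube}
Let $L=2^k$ with $k\ge2$, label the modes by $u\in\{0,1\}^k$, and let
$b_j=\{u:u_j=0\}$. If all target ranks equal $1$, then
\[
  \kappa_p=n^\gamma\qquad\text{with}\qquad
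  \gamma=\sum_{i=0}^k\binom ki\max\Bigl\{0,\,1-\frac{ai}k\Bigr\} .
\]
\end{corollary}

\begin{proof}
Given $q$, choose from each bipartition a side whose product of dimensions is
$\rho_{b_j}(q)$. Exactly one mode $v$ lies in none of the chosen sides. A mode
$u$ lies in $|u-v|$ of them, where $|u-v|$ is the Hamming distance. Bounding a
maximum from below by the geometric mean, we get
\[
  |q|\,\bigl(\max_j\rho_{b_j}(q)\bigr)^{-a}
  \le\prod_uq_u^{\,1-a|u-v|/k}\le n^\gamma .
\]
Conversely, take $q_u=n$ if the Hamming weight satisfies $|u|\le k/a$, and
$q_u=1$ otherwise. By symmetry, each side $\{u:u_j=1\}$ has product
$\prod_uq_u^{|u|/k}$. So this format has value at least $n^\gamma$.
\end{proof}

A subfamily without crossings consists of a single bipartition, and its rate
is $n^{L/2}$ for every $p$. The whole family has the same rate at $p=1$. It
reaches $n$, the order of the number of parameters of a tensor product,
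exactly when $p\le2/(k+1)$.

%%% ===================================================
\section{Conclusion and outlook}
%%% ===================================================
We have shown that, at fixed order, tensors that are approximately of low rank
in a family of matricizations can be described with nearly as few parameters
as the largest admissible subtensor. This holds whether or not the
bipartitions cross. Consequently, the lower bound of \cite{KSJ}, extended to
Schatten quasi-norms and evaluated on the best subtensor, is tight up to
logarithms for Gaussian measurements and signals with flat singular values.

Several questions remain. The powers of the logarithms in our proofs grow
quickly with $L$, and we do not know whether any logarithm is necessary in
Theorem~\ref{thm:decomposition}. Proposition~\ref{prop:truncation} excludes a
quasi-optimal truncation to the same $\B$-rank, but not to a somewhat larger
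one. Finally, for $p_b<1$ our guarantees concern global minimizers, and they
do not provide an efficient reconstruction algorithm.

\begin{thebibliography}{99}\small
\bibitem{KSJ} M. Kliesch, S. J. Szarek and P. Jung, \emph{Simultaneous
structures in convex signal recovery -- revisiting the convex combination of
norms}, arXiv:1904.07893 (2019).
\bibitem{Oymak} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi,
\emph{Simultaneously structured models with application to sparse and low-rank
matrices}, IEEE Trans. Inf. Theory 61 (2015), arXiv:1212.3753.
\bibitem{Mu} C. Mu, B. Huang, J. Wright and D. Goldfarb, \emph{Square deal:
lower bounds and improved relaxations for tensor recovery}, ICML (2014),
arXiv:1307.5870.
\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle, \emph{A
multilinear singular value decomposition}, SIAM J. Matrix Anal. Appl. 21
(2000).
\bibitem{Ose} I. V. Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci.
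Comput. 33 (2011).
\bibitem{Gra} L. Grasedyck, \emph{Hierarchical singular value decomposition of
tensors}, SIAM J. Matrix Anal. Appl. 31 (2010).
\bibitem{SU} R. Schneider and A. Uschmajew, \emph{Approximation rates for the
hierarchical tensor format in periodic Sobolev spaces}, J. Complexity 30
(2014).
\bibitem{RSS} H. Rauhut, R. Schneider and \v{Z}. Stojanac, \emph{Low rank
tensor recovery via iterative hard thresholding}, Linear Algebra Appl. 523
(2017).
\bibitem{CK} J. A. Ch\'avez-Dom\'inguez and D. Kutzarova, \emph{Stability of
low-rank matrix recovery and its connections to Banach space geometry},
J. Math. Anal. Appl. 427 (2015).
\bibitem{Kra} S. Kr\"amer, \emph{Asymptotic log-det sum-of-ranks minimization
via tensor (alternating) iteratively reweighted least squares},
arXiv:2106.15201.
\bibitem{KM} C. K\"ummerle and J. Maly, \emph{Recovering simultaneously
structured data via non-convex iteratively reweighted least squares},
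arXiv:2306.04961.
\bibitem{GTZ} S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin,
\emph{A theory of pseudoskeleton approximations}, Linear Algebra Appl. 261
(1997).
\bibitem{Ste} G. W. Stewart, \emph{Four algorithms for the efficient
computation of truncated pivoted QR approximations to a sparse matrix}, Numer.
Math. 83 (1999).
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, \emph{Finding
structure with randomness}, SIAM Rev. 53 (2011).
\bibitem{CEMT} C. Cama\~no, E. N. Epperly, R. A. Meyer and J. A. Tropp,
\emph{Faster linear algebra algorithms with structured random matrices},
arXiv:2508.21189.
\bibitem{BM} L. Beretta and C. Musco, \emph{A tight analysis of Khatri-Rao
oblivious subspace embeddings}, arXiv:2608.28094.
\bibitem{CDF} P. Cazeaux, M.-S. Dupuy and R. Figueroa Justiniano,
\emph{Linear-scaling tensor train sketching}, arXiv:2603.11009.
\bibitem{INRZ} M. A. Iwen, D. Needell, E. Rebrova and A. Zare, \emph{Lower
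memory oblivious (tensor) subspace embeddings with fewer random bits: modewise
methods for least squares}, SIAM J. Matrix Anal. Appl. 42 (2021).
\bibitem{LW} L. H. Loomis and H. Whitney, \emph{An inequality related to the
isoperimetric inequality}, Bull. Amer. Math. Soc. 55 (1949).
\bibitem{BSW} M. Berta, D. Sutter and M. Walter, \emph{Quantum Brascamp--Lieb
dualities}, Commun. Math. Phys. 401 (2023).
\bibitem{Gross} D. Gross, \emph{Recovering low-rank matrices from few
coefficients in any basis}, IEEE Trans. Inf. Theory 57 (2011).
\bibitem{DS} K. R. Davidson and S. J. Szarek, \emph{Local operator theory,
random matrices and Banach spaces}, in Handbook of the Geometry of Banach
Spaces, Vol.~I, North-Holland (2001).
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge
University Press (2018).
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, \emph{A simple
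tool for bounding the deviation of random matrices on geometric sets}, in
Geometric Aspects of Functional Analysis, Springer (2017).
\bibitem{Mat} J. Matou\v{s}ek, \emph{Lectures on Discrete Geometry}, Springer
(2002).
\bibitem{McC} C. A. McCarthy, \emph{$c_p$}, Israel J. Math. 5 (1967).
\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo, \emph{Guaranteed
minimum-rank solutions of linear matrix equations via nuclear norm
minimization}, SIAM Rev. 52 (2010).
\end{thebibliography}

\end{document}
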